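# A Complete Graphical Criterion for Escaping the Curse of Horizon in Sequential Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential covariate adjustment identifies the joint outcome probability $P(\mathbf y\mid \mathrm{do}(\mathbf x))$ under a fixed plan of $m$ treatments, but its standard estimators can require a sample exponential in $m$. We determine for which graphs this cost is avoidable. We assume the sequential adjustment criterion of Jung et al. (2024), discrete variables, and known propensities of at least $\eta$ at each step. A class of graphs then admits a sample size independent of $m$ if and only if the number $k$ of treatments that can reach a single outcome, without passing through another treatment, is bounded. No Markov or mixing assumption is needed, and the outcomes may be arbitrarily confounded with one another. For fixed $k$ and $\eta$, accuracy $\varepsilon$ costs $O(\varepsilon^{-2\max\{1,\,\eta^{-k}-1\}})$ samples, and this exponent is optimal in the worst case. A second graphical parameter characterizes when the cost is polynomial in $1/\eta$ and $1/\varepsilon$ together. For bounded $k$, small relative errors in the propensities do not accumulate over time. The main tool is a new property of hypergraphs, which converts overlapping treatment histories exactly into binomial thinning.

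## 1 Introduction

The g-formula (Robins, 1986) expresses the effect of a treatment sequence through observed conditional distributions. Pearl and Robins (1995) gave a graphical condition for its validity, Jung et al. (2020) allowed a sequence of outcomes, and Jung et al. (2024) introduced the more general *sequential adjustment criterion* (SAC). These results do not say whether a realistic sample can recover the effect. If a patient follows a plan with probability $3/4$ on each of 100 days, fewer than one patient in $10^{12}$ follows it throughout. This is the *curse of horizon*.

Existing remedies assume more about the dynamics, or target an additive quantity. Marginalized weights use an observed Markov state and overlap of the state distributions (Liu et al., 2018; Kallus and Uehara, 2020). Partial-history weights use mixing (Hu and Wager, 2023). Switchback analyses use bounded carryover to estimate an average of per-period effects (Bojinov et al., 2023). Graphical efficiency theory compares adjustment sets at a fixed horizon (Rotnitzky and Smucler, 2020).

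The target of multi-outcome adjustment is a *joint* probability, such as the probability of no adverse event on any day of sustained treatment. It depends on all $m$ treatments even when each outcome depends on only two. When the outcomes are dependent, their marginal effects do not determine it.

The closest earlier work is on *lossy population recovery*, where the probability of a binary string is estimated from independently erased coordinates (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy et al. (2017) found its optimal exponent; see also De et al. (2017). In causal terms, each outcome there has its own independently randomized treatment. In a general graph, treatments respond to the past, and different outcomes depend on overlapping sets of treatments.

**Table 1: Approaches to long treatment sequences**

| Approach | Target | Additional structure |
|---|---|---|
| g-formula, full weights | joint probability | none; cost can be exponential in $m$ |
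| Marginalized weights | mean reward | Markov state, state overlap |
| Partial-history weights | long-run mean reward | mixing |
| Switchback estimators | average per-period effect | bounded carryover |
| Population recovery | joint probability | independent erasures |
| This paper | joint probability | a necessary and sufficient graphical condition |

For graphs satisfying SAC, with propensities of at least $\eta$, we make three contributions.

1. With known propensities, we give a sound and complete criterion for estimation with a sample size independent of the horizon (Thm. 1). The estimator is explicit and rests on a new theorem about hypergraphs (Thm. 2).
2. In the same setting, we find the exact exponent of $1/\varepsilon$ for every class that meets the criterion and whose outcomes have a common source (Thm. 3). We also characterize the classes whose cost is polynomial in both $1/\eta$ and $1/\varepsilon$ (Thm. 4).
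3. Under the criterion, we bound the error caused by inexact propensities or weak unmeasured confounding, independently of the horizon (Thm. 5).

All proofs are in Sec. A.

## 2 Preliminaries

**Structural causal models.** Let $\mathcal G$ be an acyclic graph on $\mathbf V$ with directed and bidirected edges. In a *compatible* structural causal model (SCM), each vertex is a function of its parents and of independent exogenous variables. Vertices that share an exogenous variable are joined by a bidirected edge (Pearl, 2000). Observed variables are discrete, with no bound on their cardinalities.

A vertex is its own ancestor and descendant. The graph $\mathcal G_{\overline{\mathbf X}}$ omits the edges with an arrowhead at $\mathbf X$. We write $\mathbf Y(\mathbf x)$ for the value of $\mathbf Y$ under $\mathrm{do}(\mathbf x)$.

**Sequential adjustment.** The treatments $\mathbf X=(X_1,\dots,X_m)$ and outcomes $\mathbf Y=(Y_1,\dots,Y_\ell)$ are disjoint, nonempty and each topologically ordered. Let $\mathbf Z_1,\dots,\mathbf Z_m$ be disjoint sets of other vertices. Put $\mathbf X^{\ge i}=(X_i,\dots,X_m)$ and

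$$\mathbf Y^{\ge i}=\mathbf Y\cap \mathrm{De}_{\mathcal G}(\mathbf X^{\ge i}),\qquad \mathbf H_{i-1}=(\mathbf Y\setminus \mathbf Y^{\ge i})\cup\bigcup_{l<i}\big(\{X_l\}\cup\mathbf Z_l\big).$$

**Definition 1 (SAC; Jung et al., 2024).** The tuple $(\mathcal G,\mathbf X,\mathbf Y,\mathbf Z)$ satisfies SAC if the following hold for each $i$.

1. $\mathbf Z_i$ contains no descendant of $\mathbf X^{\ge i+1}$, and no descendant of a vertex other than $X_i$ on a directed path from $X_i$ to $\mathbf Y$.
2. $\mathbf H_{i-1}\cup\mathbf Z_i$ d-separates $X_i$ from $\mathbf Y^{\ge i}$ in the graph $\mathcal G_i$. This graph is obtained from $\mathcal G_{\overline{\mathbf X^{\ge i+1}}}$ by deleting the first edge of each of its directed paths from $X_i$ to $\mathbf Y$.

We call such a tuple an *instance* and abbreviate it by $\mathcal G$. We prove directly every consequence of SAC that we use.

**Sample complexity.** Fix values $\mathbf x,\mathbf y$. The target and the propensities are

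$$\theta=P(\mathbf y\mid\mathrm{do}(\mathbf x)),\qquad \pi_i=P(X_i=x_i\mid \mathbf H_{i-1},\mathbf Z_i).$$

For $\eta\in(0,1)$, let $\mathbb M(\mathcal G,\eta)$ be the set of compatible SCMs with $\pi_i\ge\eta$ almost surely for every $i$.

**Definition 2 (Sample Complexity).** An estimator receives $n$ independent copies of $\mathbf V$, the instance, and the functions $\pi_i$. It may randomize. For $\varepsilon\in(0,1)$, let $n^*(\mathcal G,\eta,\varepsilon)$ be the least $n\ge1$ for which some estimator satisfies $P(|\hat\theta-\theta|>\varepsilon)\le 1/4$ throughout $\mathbb M(\mathcal G,\eta)$. For a nonempty class $\mathcal C$ of instances, $n^*(\mathcal C,\eta,\varepsilon)$ is the supremum over $\mathcal C$.

We write $T_p$ for a random subset of $[m]=\{1,\dots,m\}$ that contains each element independently with probability $p$. For $s\in(0,1]$, put

$$\gamma(s)=\max\{1,\ 1/s-1\}.$$

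## 3 Limitations of Sequential Adjustment over Long Horizons

**Example 1.** On day $t$, a covariate $Z_t$ is recorded, a treatment $X_t$ is chosen, and an outcome $Y_t$ follows. The directed edges are

$$Z_{t-1}\to Z_t,\qquad \{Z_t,X_{t-1},Y_{t-1}\}\to X_t,\qquad \{Z_t,X_{t-1},X_t\}\to Y_t .$$

One unrestricted hidden variable affects all covariates and outcomes. SAC holds with $\mathbf Z_t=\{Z_t\}$. If every propensity equals $\eta$, the weighted observation $\mathbb 1\{\mathbf X=\mathbf x,\mathbf Y=\mathbf y\}/\prod_i\pi_i$ has variance $\theta\eta^{-m}-\theta^2$. The last conditional distribution in the g-formula also concerns only the fraction $\eta^m$ of units that follow the whole plan.

Two graphical parameters describe how much of this cost is unavoidable.

**Definition 3 (Carryover).** Let $A_j=\{i: X_i\in\mathrm{An}_{\mathcal G_{\overline{\mathbf X}}}(Y_j)\}$, and let $A_K=\bigcup_{j\in K}A_j$. The *carryover* of an instance is $k(\mathcal G)=\max_j|A_j|$.

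**Definition 4 (Linked Carryover).** A *source* is a nonempty set of non-treatment vertices that are pairwise joined by bidirected edges; a single vertex qualifies. A source *feeds* $Y_j$ if it contains $Y_j$, or if one of its members has a directed path to $Y_j$ on which every vertex except the last lies outside $\mathbf X\cup\mathbf Y$. Two outcomes are *linked* if some source feeds both. The connected components of this relation are called *blocks*. The *linked carryover* is $w(\mathcal G)=\max_K|A_K|$, where $K$ ranges over the blocks.

We have $k\le w\le m$. Both parameters are computable by reachability, since sources of size at most two witness every link. In Example 1 with $m\ge2$, $k=2$ and $w=m$.

**Proposition 1 (Lower Bound for Every Instance).** Let $K$ be a set of $t\ge1$ outcomes that is connected by links. For $\varepsilon\le 2^{-t}/3$,

$$n^*(\mathcal G,\eta,\varepsilon)>\frac{\eta^{-|A_K|}}{18\cdot4^t\,\varepsilon^2}.$$

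In particular, $n^*(\mathcal G,\eta,\varepsilon)>\eta^{-k(\mathcal G)}/(72\varepsilon^2)$ for $\varepsilon\le1/6$.

Adding the edges $Y_{t-1}\to Y_t$ to Example 1 preserves SAC but makes $k=m$. Every estimator then needs exponentially many samples in the worst case.

## 4 Bounded Carryover Criterion

Large carryover turns out to be the only obstruction to horizon-free estimation.

**Theorem 1 (Soundness and Completeness).** Let $\mathcal C$ be a class of instances and let $\eta\in(0,1)$. The following are equivalent.

1. The carryover $k(\mathcal G)$ is bounded on $\mathcal C$.
2. $n^*(\mathcal C,\eta,1/6)$ is finite.
3. $n^*(\mathcal C,\eta,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.

More precisely, suppose that $k(\mathcal G)\le k$ for an integer $k\ge1$, and put $s=\eta^k$. Then

$$n^*(\mathcal G,\eta,\varepsilon)\le C_s\,\varepsilon^{-2\gamma(s)},$$

where $C_s$ depends only on $s$. If $s\ge1/2$, there is an unbiased estimator with variance at most $1/n$.

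In Example 1 with $\eta=3/4$, we have $s=9/16$. Ten thousand units therefore give a standard error of at most $0.01$ at every horizon, even if none of them follows the plan throughout.

### 4.1 Constructive Estimation

The construction has three steps. The first removes the dependence of treatment on the past by rejection sampling, a familiar device in off-policy evaluation (e.g., Dudík et al., 2012). Draw independent uniform variables $W_i\in[0,1]$. For $0<p\le\eta$, put

$$S_p=\{i: X_i=x_i,\ W_i\le p/\pi_i\}.$$

**Proposition 2 (Random Masking).** In every model in $\mathbb M(\mathcal G,\eta)$, the pair $\big(S_p,(Y_j)_{A_j\subseteq S_p}\big)$ has the same law as $\big(T_p,(Y_j(\mathbf x))_{A_j\subseteq T_p}\big)$, where $T_p$ is independent of the model.

Each unit thus has a hidden family of failures $\mathcal D=\{A_j:Y_j(\mathbf x)\ne y_j\}$, and $\theta=P(\mathcal D=\emptyset)$. We see the members of $\mathcal D$ that lie inside a random set. Because they overlap, they are not revealed independently.

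The second step removes this dependence exactly. For a family $\mathcal F$ of subsets of $[m]$, put

$$\mathcal F[T]=\{e\in\mathcal F:e\subseteq T\},\qquad f_{\mathcal F}(p)=P(\mathcal F[T_p]=\emptyset).$$

The asymptotics of $f_{\mathcal F}$ have been studied extensively (see Mousset et al., 2020). We know of no earlier statement of the following property.

**Theorem 2 (Effective Count).** Fix $k\ge1$. For every family $\mathcal F$ of sets of size at most $k$, there is a random variable $N(\mathcal F)\in\{0,1,\dots,\infty\}$ such that

$$E\,u^{N(\mathcal F)}=\Phi_{\mathcal F}(u):=f_{\mathcal F}\big((1-u)^{1/k}\big),\qquad 0\le u<1,$$

where $u^\infty=0$. It is infinite if $\emptyset\in\mathcal F$, and finite otherwise. Moreover:

1. $N(\mathcal F)=0$ if $\mathcal F$ is empty, and $N(\mathcal F)\ge1$ otherwise.
2. For $0<p\le 1$, $N(\mathcal F[T_p])$ has the law of $\mathrm{Bin}(N(\mathcal F),p^k)$, where $\mathrm{Bin}(\infty,\cdot)=\infty$.
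3. If $\mathcal F\subseteq\mathcal F'$ are two such families, then $N(\mathcal F)$ is stochastically at most $N(\mathcal F')$.

In this sense, every family behaves like a random number of *disjoint* sets of size $k$. For example, take $k=2$ and $\mathcal F=\{\{1,2\},\{2,3\}\}$. Then $f_{\mathcal F}(p)=1-2p^2+p^3$, and

$$\Phi_{\mathcal F}(u)=\tfrac12u+\tfrac38u^2+\tfrac1{16}u^3+\cdots.$$

The third step estimates $P(N=0)$ from thinned counts. Polyanskiy et al. (2017) solved this problem by linear programming, and the exponent $\gamma$ is theirs. We use an explicit kernel whose geometric decay is needed in Sec. 4.3. Let $L_j(z)=\sum_i\binom ji(-z)^i/i!$ be the Laguerre polynomial.

**Lemma 1 (Kernel).** Let $s\in(0,1)$ and $0<\tau\le1/e$. Put $\Lambda=2\log(1/\tau)$, $r=1-1/\Lambda$ and $\sigma=sr/(1-s+sr)$. Define

$$g(j)=r^j\int_0^\Lambda e^{-t}L_j(t/\sigma)\,dt,\qquad g(\infty)=0.$$

Then $|E\,g(\mathrm{Bin}(N,s))-\mathbb 1\{N=0\}|\le2\tau$ for every $N$. Also $|g(j)|\le Br^j$, where $B\le e^{1/s}\Lambda\tau^{1-\gamma(s)}$. If $s<1/2$, then $B\le C_s\tau^{1-\gamma(s)}$.

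> **Algorithm 1.** Input: a sample, $\eta$, $\varepsilon$, and a bound $k\geq 1$ on the carryover.
> 1. Put $s=\eta^k$. If $s\ge1/2$, take $g(j)=(1-1/s)^j$ and $g(\infty)=0$. Otherwise take the kernel of Lemma 1 with $\tau=\varepsilon/4$.
> 2. For each unit, draw $S_\eta$ and form $\mathcal F=\{A_j: A_j\subseteq S_\eta,\ Y_j\ne y_j\}$.
> 3. For each unit, draw $J$ from the law of $N(\mathcal F)$.
> 4. Return the average of $g(J)$.

### 4.2 Sharp Rates

A few treatments, such as one given at baseline, may affect many outcomes. They change the constant in the sample size but not the exponent.

**Definition 5 (Essential Carryover).** Let $\mathcal C$ have bounded carryover. Its *essential carryover* $\kappa(\mathcal C)$ is the least integer $\kappa\ge0$ with the following property: for some constant $c$, every instance in $\mathcal C$ has a set $R\subseteq[m]$ with $|R|\le c$ and $\max_j|A_j\setminus R|\le\kappa$.

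**Theorem 3 (Exact Exponent).** Let $\mathcal C$ have bounded carryover, and suppose that each instance has a source that feeds all its outcomes. Put $\gamma=\gamma(\eta^{\kappa(\mathcal C)})$. There are $c,C>0$, depending only on $\mathcal C$ and $\eta$, such that for all sufficiently small $\varepsilon$,

$$c\,\big(\varepsilon\log(1/\varepsilon)\big)^{-2\gamma}\le n^*(\mathcal C,\eta,\varepsilon)\le C\varepsilon^{-2\gamma}.$$

The upper bound does not require the common source.

The source can be a hidden trait or an observed baseline covariate. For these classes, the root-$n$ rate holds uniformly in the horizon exactly when $\eta^{\kappa}\ge1/2$. Example 1 has $\kappa=2$, so the threshold is $\eta=1/\sqrt2$. At $\eta=1/2$, its optimal sample size is $\varepsilon^{-6}$ up to logarithms. Giving each outcome its own $k$ treatments, with one hidden cause of all outcomes, shows that the exponent in Thm. 1 is optimal for every $k$ and $\eta$.

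The linked carryover decides when weak overlap costs only a polynomial factor.

**Theorem 4 (Fully Polynomial Estimation).** Every instance satisfies

$$n^*(\mathcal G,\eta,\varepsilon)\le1400\,\eta^{-w(\mathcal G)}\varepsilon^{-2}.$$

For a class $\mathcal C$, the quantity $n^*(\mathcal C,\eta,\varepsilon)$ is bounded by a polynomial in $(1/\eta,1/\varepsilon)$ if and only if $w=\sup_{\mathcal C}w(\mathcal G)$ is finite. In that case it has order $\eta^{-w}\varepsilon^{-2}$ for all $\eta$ and all sufficiently small $\varepsilon$, with constants depending only on $\mathcal C$.

### 4.3 Inexact Propensities

A relative error $\delta$ in each propensity can distort a product of $m$ weights by $(1+\delta)^m$. Under bounded carryover, this accumulation is avoidable.

Call positive functions $\rho_1,\dots,\rho_m$ of $\mathbf V$ *$\delta$-accurate scores* if

$$P\big(\pi_i\le\rho_i\le(1+\delta)\pi_i\text{ for all }i\big)\ge1-\delta .$$

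An approximation that is within a factor $\Gamma$ of $\pi_i$ in either direction takes this form after multiplication by $\Gamma$, with $1+\delta=\Gamma^2$.

**Theorem 5 (Horizon-Free Robustness).** Fix $k\ge1$ and $\eta$, and put $\gamma=\gamma(\eta^k)$. Consider estimators that know the instance and $\delta$, but receive only $\mathbf X$, $\mathbf Y$ and the values of $\delta$-accurate scores for each unit. There are $c,C>0$, depending only on $k$ and $\eta$, with the following properties.

1. Suppose that $\tau:=(n^{-1/2}+\delta)^{1/\gamma}\le1/e$. For every instance with carryover at most $k$, some such estimator has root mean squared error at most $C\tau\log^2(1/\tau)$ throughout $\mathbb M(\mathcal G,\eta)$.
2. Suppose that $\eta^k<1/2$ and that $\delta>0$ is sufficiently small. For every $n$, there is an instance with carryover $k$ on which every such estimator has worst-case root mean squared error at least $c\,\delta^{1/\gamma}/\log(1/\delta)$.

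The estimator never reads $\mathbf Z$. Thm. 5 is therefore also a sensitivity bound. It allows some confounders in $\mathbf Z$ to be unmeasured, provided that ignoring them changes each propensity by at most a factor $\sqrt{1+\delta}$.

**Corollary 1 (Unknown Propensities).** Fix $k\geq 1$ and $\eta$, and put $\gamma=\gamma(\eta^k)$. Suppose that the carryover is at most $k$, and that each $\pi_i\ge\eta$ is an unknown function of a known statistic of $(\mathbf H_{i-1},\mathbf Z_i)$ with at most $b$ values. Then $mb\,\varepsilon^{-3\gamma}\,\mathrm{polylog}(2mb/\varepsilon)$ samples give accuracy $\varepsilon$ with probability at least $3/4$.

## 5 Conclusion

Under SAC, with known propensities and per-step overlap, bounded carryover is necessary and sufficient for estimating a joint outcome probability with a sample size independent of the horizon (Thm. 1). Bounded linked carryover characterizes fully polynomial estimation (Thm. 4). Between these conditions, Thm. 3 gives the exact exponent when the outcomes have a common source. We have not determined it for the other classes in that range. The results concern fixed plans, and they require that outcomes continue to be recorded after a unit departs from the plan.

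## A Proofs

We first prove the upper-bound tools, then the lower bounds and the main theorems.

### A.1 Proof of Proposition 2

Let $\mathbf Y^{[i]}=\mathbf Y(\mathbf x^{\ge i})$, so that $\mathbf Y^{[1]}=\mathbf Y(\mathbf x)$ and $\mathbf Y^{[m+1]}=\mathbf Y$. We first show the usual ignorability statement

$$\mathbf Y^{[i]}\perp\!\!\!\perp X_i\mid\mathbf H_{i-1},\mathbf Z_i. \tag{A.1}$$

Let $\mathbf B$ be the set of vertices other than $X_i$ on directed paths from $X_i$ to $\mathbf Y$ in $\mathcal G_{\overline{\mathbf X^{\ge i+1}}}$. In the submodel $\mathrm{do}(\mathbf x^{\ge i+1})$, replace the argument $X_i$ by $x_i$ in the equations of $\mathbf B$. The resulting SCM is compatible with $\mathcal G_i$, and its outcome vector is $\mathbf Y^{[i]}$.

By condition 1 of SAC and the topological order, no vertex of $\{X_i\}\cup\mathbf H_{i-1}\cup\mathbf Z_i$ descends from $\mathbf B\cup\mathbf X^{\ge i+1}$. These vertices therefore keep their factual values. Condition 2 gives (A.1) for the outcomes in $\mathbf Y^{\ge i}$, and the other outcomes belong to $\mathbf H_{i-1}$.

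Now fix $T\subseteq[m]$ and a bounded function $\phi$ of the outcomes with $A_j\subseteq T$. Let $I_i=\mathbb 1\{S_p\cap[i]=T\cap[i]\}$. On the event $I_i=1$, we have $\phi(\mathbf Y^{[i+1]})=\phi(\mathbf Y^{[i]})$, for one of two reasons.

- If $i\in T$, then $X_i=x_i$. Later treatments do not affect $X_i$, so consistency applies.
- If $i\notin T$, then $X_i$ has no directed path in $\mathcal G_{\overline{\mathbf X^{\ge i+1}}}$ to an outcome $Y_j$ used by $\phi$. Such a path could contain neither an earlier nor a later treatment, and so would give $i\in A_j\subseteq T$.

The indicator $I_{i-1}$ is a function of $\mathbf H_{i-1}$ and $W_1,\dots,W_{i-1}$. Given these variables, $\mathbf Z_i$ and $\mathbf Y^{[i]}$, the event $i\in S_p$ has probability $\pi_i\cdot p/\pi_i=p$, by (A.1). Hence

$$E[I_i\,\phi(\mathbf Y^{[i+1]})]=p^{\mathbb 1\{i\in T\}}(1-p)^{\mathbb 1\{i\notin T\}}\,E[I_{i-1}\,\phi(\mathbf Y^{[i]})].$$

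Iterating gives $E[\mathbb 1\{S_p=T\}\phi(\mathbf Y)]=p^{|T|}(1-p)^{m-|T|}E\,\phi(\mathbf Y(\mathbf x))$. ∎

### A.2 Proof of Theorem 2

Since $f_{\mathcal F}$ is a polynomial, $\Phi_{\mathcal F}$ is analytic for $|u|<1$. We show by induction on $|\mathcal F|$ that its Taylor coefficients are nonnegative. For the empty family, $\Phi_{\mathcal F}=1$. For every other family, $\Phi_{\mathcal F}(0)=f_{\mathcal F}(1)=0$.

Differentiating a product measure one coordinate at a time gives the Margulis–Russo formula

$$-f_{\mathcal F}'(p)=\sum_v P\big(\mathcal F[T_p\setminus\{v\}]=\emptyset,\ \ \mathcal F[T_p\cup\{v\}]\ne\emptyset\big).$$

Order the members of $\mathcal F$. Split the event for $v$ according to the first member $e\ni v$ with $e\setminus\{v\}\subseteq T_p$. This inclusion has probability $p^{|e|-1}$. Given it, the remaining requirement is that $T_p$ contain no member of

$$\mathcal F_{v,e}=\{e'\setminus e:\ e'\in\mathcal F,\text{ and either }v\notin e'\text{ or }e'\text{ precedes }e\}.$$

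Therefore

$$-f'_{\mathcal F}(p)=\sum_{e\in\mathcal F}\sum_{v\in e}p^{|e|-1}f_{\mathcal F_{v,e}}(p).$$

Substituting $p=(1-u)^{1/k}$, for which $dp/du=-p^{1-k}/k$, yields

$$\Phi_{\mathcal F}'(u)=\frac1k\sum_{e\in\mathcal F}\sum_{v\in e}(1-u)^{-(k-|e|)/k}\,\Phi_{\mathcal F_{v,e}}(u).$$

Each $\mathcal F_{v,e}$ has fewer members than $\mathcal F$, all of size at most $k$. For $a\ge0$, the series of $(1-u)^{-a}$ has nonnegative coefficients. This completes the induction.

Letting $u\uparrow1$ shows that the coefficients sum to $f_{\mathcal F}(0)$. This equals $1$ if $\emptyset\notin\mathcal F$, and $0$ otherwise. So $N(\mathcal F)$ exists as stated, and the constant coefficient gives part 1.

For part 2, the intersection of independent copies of $T_p$ and $T_z$ has the law of $T_{pz}$. Thus $E f_{\mathcal F[T_p]}(z)=f_{\mathcal F}(pz)$, and

$$E\,\Phi_{\mathcal F[T_p]}(u)=\Phi_{\mathcal F}(1-p^k+p^ku).$$

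The right side is the generating function of $\mathrm{Bin}(N(\mathcal F),p^k)$.

For part 3, it suffices to add one set $e$. With $\mathcal F/e=\{e'\setminus e:e'\in\mathcal F\}$, we have $f_{\mathcal F}-f_{\mathcal F\cup\{e\}}=p^{|e|}f_{\mathcal F/e}$. Hence

$$\frac{\Phi_{\mathcal F}(u)-\Phi_{\mathcal F\cup\{e\}}(u)}{1-u}=(1-u)^{-(k-|e|)/k}\,\Phi_{\mathcal F/e}(u).$$

The right side has nonnegative coefficients. The coefficient of $u^j$ on the left is $P(N(\mathcal F)\le j)-P(N(\mathcal F\cup\{e\})\le j)$. ∎

### A.3 Proof of Lemma 1 and Analysis of Algorithm 1

We use two classical facts (Szegő, 1975, Secs. 5.1 and 7.21):

$$\int_0^\infty e^{-t}L_N(t)\,dt=\mathbb 1\{N=0\},\qquad |L_N(t)|\le e^{t/2}\quad(t\ge0).$$

If $J\sim\mathrm{Bin}(N,\sigma)$, then $E\binom Ji=\binom Ni\sigma^i$, so $E L_J(t/\sigma)=L_N(t)$. Absorbing $r^j$ into the binomial weights gives

$$E\,g(\mathrm{Bin}(N,s))=(1-s+sr)^N\int_0^\Lambda e^{-t}L_N(t)\,dt .$$

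The bias is thus at most $\int_\Lambda^\infty e^{-t/2}dt=2\tau$. It is zero for $N=\infty$.

Since $\Lambda\ge2$, we have $1/\sigma\le1/s+2/(s\Lambda)$. Hence $|g(j)|\le Br^j$ with

$$B=e^{1/s}\int_0^\Lambda e^{t(1/(2s)-1)}dt.$$

The integrand is at most $\tau^{1-\gamma(s)}$, which gives the first bound on $B$. For $s<1/2$, the integral is at most $\frac{2s}{1-2s}\tau^{1-\gamma(s)}$, which gives the second. ∎

**Lemma A.1.** Let $k\ge1$ and $s=\eta^k$. If $|A_j\setminus R|\le k$ for all $j$, then $n^*(\mathcal G,\eta,\varepsilon)\le C_s\eta^{-|R|}\varepsilon^{-2\gamma(s)}$.

*Proof.* Run Algorithm 1 with the family $\{A_j\setminus R:A_j\subseteq S_\eta,\ Y_j\ne y_j\}$, and average $\eta^{-|R|}\mathbb 1\{R\subseteq S_\eta\}\,g(J)$.

Let $N$ be the effective count of the random family $\{A_j\setminus R:Y_j(\mathbf x)\ne y_j\}$. Then $P(N=0)=\theta$. By Prop. 2, the event $R\subseteq S_\eta$ has probability $\eta^{|R|}$. By Prop. 2 and Thm. 2, given this event, $J$ has the law of $\mathrm{Bin}(N,s)$.

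If $s\ge1/2$, then $|g|\le1$ and $E[g(J)\mid N]=\mathbb 1\{N=0\}$. The estimator is unbiased, with variance at most $\eta^{-|R|}/n$. If $s<1/2$, Lemma 1 bounds the bias by $\varepsilon/2$ and the variance by $\eta^{-|R|}B^2/n$. Chebyshev's inequality finishes both cases. ∎

### A.4 Proofs of Proposition 1 and Theorem 1

We use the standard bound $\mathrm{TV}(P^n,Q^n)\le\frac12\sqrt{(1+\chi^2(P\|Q))^n-1}$. It gives

$$n\chi^2(P\|Q)\le\tfrac12\quad\Longrightarrow\quad \mathrm{TV}(P^n,Q^n)<0.41. \tag{A.2}$$

A *signal experiment* on $\mathcal G$ consists of finitely many independent discrete signals, each assigned to a source, and bits $D_1,\dots,D_\ell$. Each $D_j$ is a fixed function of the signals whose sources feed $Y_j$. The treatments are independent $\mathrm{Bernoulli}(\eta)$ variables, independent of the signals. The observation and the target are

$$O=\Big(\mathbf X,\ \big(D_j\textstyle\prod_{i\in A_j}X_i\big)_{j}\Big),\qquad \vartheta=P(D_1=\dots=D_\ell=0).$$

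**Lemma A.2.** Suppose that two choices of signal laws have targets more than $2\varepsilon$ apart, and that their laws of $n$ observations are at total variation distance less than $1/2$. Then $n^*(\mathcal G,\eta,\varepsilon)>n$.

*Proof.* A signal may have to travel through observed covariates. We conceal it behind a random table, following an idea of Robins and Ritov (1997).

Relabel values so that $\mathbf x$ and $\mathbf y$ consist of ones. Let there be $d$ signals. Give each signal an exogenous *label*, uniform on $[Q]$, whose children are the members of its source. The value of the signal is the entry of a fixed table at that label. Define an SCM as follows.

- Treatments are independent $\mathrm{Bernoulli}(\eta)$ variables. Other vertices outside $\mathrm{An}_{\mathcal G_{\overline{\mathbf X}}}(\mathbf Y)$ are constant.
- The *gate* of a treatment or outcome is its value.
- Each remaining non-outcome vertex records a gate, equal to the product of its parents' gates. It also records the labels that it receives directly or that its parents record.
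- $Y_j$ equals $1-D_j$ times the product of its parents' gates.

By Def. 4, $Y_j$ has access to every label needed to compute $D_j$. A non-treatment vertex whose value depends on $X_i$ lies on a directed path from $X_i$ to $\mathbf Y$, so it is outside $\mathbf H_{i-1}\cup\mathbf Z_i$. Thus $\pi_i\equiv\eta$ for all tables.

Under $\mathrm{do}(\mathbf x)$, all outcomes equal one exactly when all $D_j$ vanish. Without intervention, the product of the gates of the parents of $Y_j$ vanishes unless $\prod_{i\in A_j}X_i=1$. So $\mathbf V$ is a function of the labels and $O$, and this function does not depend on the tables.

Now draw all table entries independently from one of the two choices of signal laws. The resulting $\theta$ has mean $\vartheta$. Its variance is at most $d/Q$, since two label vectors that differ in every coordinate read independent entries.

Among $n$ units, no signal's label repeats, except with probability at most $dn^2/Q$. Given labels without repeats, the units' signals are independent and have the prescribed laws. Hence, as $Q\to\infty$, the distance between the two mixture laws of the sample has upper limit less than $1/2$.

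An estimator as in Def. 2, thresholded midway between the two targets, would distinguish these mixtures with each error probability at most $1/4+o(1)$. This requires distance at least $1/2-o(1)$, a contradiction. ∎

**Proof of Proposition 1.** Choose a spanning tree of links on $K$. For each tree edge, assign a fair bit to a source that feeds both endpoints. Assign one more bit $\xi$ to the source consisting of the root. For $j\in K$, let $D_j$ be the sum modulo two of the bits on the incident edges, with $\xi$ added at the root. Put $D_j=0$ for $j\notin K$.

Given $\xi$, the vector $D_K$ is uniform on the vectors of parity $\xi$. Thus $\vartheta=2^{1-t}P(\xi=0)$. Every proper subvector of $D_K$ is uniform, whatever the value of $\xi$.

Compare $P(\xi=1)=1/2$ with $P(\xi=1)=1/2+\beta$, where $\beta=3\cdot2^{t-1}\varepsilon\le1/2$. The targets differ by $3\varepsilon$. The conditional laws of $O$ given $\mathbf X$ differ only if every treatment in $A_K$ equals one. Therefore

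$$\chi^2=4\beta^2\eta^{|A_K|}=9\cdot4^t\varepsilon^2\eta^{|A_K|}.$$

Apply (A.2) and Lemma A.2. For the last assertion, take $K$ to be a single outcome. ∎

**Proof of Theorem 1.** Lemma A.1 and its proof, with $R=\emptyset$, give the quantitative claims and $1\Rightarrow3$. The implication $3\Rightarrow2$ is immediate. Prop. 1 gives $n^*(\mathcal G,\eta,1/6)>\eta^{-k(\mathcal G)}/2$, so $2\Rightarrow1$. ∎

### A.5 Proof of Theorem 3

The next lemma adapts the complex-analytic lower bound of Polyanskiy et al. (2017). We give it in a pointwise form that also serves Thm. 5.

**Lemma A.3.** Let $s\in(0,1)$ and $\lambda\ge2$. There are laws $\mu_0,\mu_1$ on the nonnegative integers, with means at most $2\lambda$, such that

$$\mu_1(0)-\mu_0(0)=\frac{e^{-\lambda}}{3\lambda},\qquad \sup_j\Big|\frac{q_1(j)}{q_0(j)}-1\Big|\le\zeta:=e^{1/s^2}e^{-\lambda(1-s)/s}.$$

Here $q_a$ is the law of $\mathrm{Bin}(N,s)$ when $N\sim\mu_a$.

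*Proof.* Put $r=1-1/\lambda$ and

$$\varphi(u)=(1-u)\exp\Big(-\lambda\,\frac{1+ru}{1-ru}\Big)=\sum_N\varphi_Nu^N.$$

On $|u|<1/r$ we have $|\varphi|\le3$, so Cauchy's estimate gives $|\varphi_N|\le3r^N$. Also $\varphi(1)=0$ and $\varphi_0=e^{-\lambda}$. Hence

$$\mu_0(N)=r^N/\lambda,\qquad \mu_1(N)=\mu_0(N)+\varphi_N/(3\lambda)$$

are probability laws with the required difference at zero. The mean of $\mu_0$ is $\lambda-1$, and $\mu_1\le2\mu_0$.

Thinning substitutes $u=1-s+sv$ in generating functions. Put $d=1-r+rs\le1$ and $b=rs/d$. Then $1-ru=d(1-bv)$, so $q_0(j)=b^j/(\lambda d)$. For $|v|<1/b$, we have $|u|<1/r$ and

$$\mathrm{Re}\,\frac{1+ru}{1-ru}=\frac2d\,\mathrm{Re}\,\frac1{1-bv}-1\ge\frac1d-1.$$

Cauchy's estimate in $v$ now gives

$$|q_1(j)-q_0(j)|\le e^{-\lambda(1/d-1)}b^j/\lambda\le e^{-\lambda(1/d-1)}q_0(j).$$

Finally, $d=s+(1-s)/\lambda$ implies $\lambda/d\ge\lambda/s-1/s^2$. ∎

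**Upper bound.** Put $\kappa=\kappa(\mathcal C)$. If $\kappa\ge1$, apply Lemma A.1. If $\kappa=0$, every $A_j$ lies in a set $R$ of bounded size. By Prop. 2, $\eta^{-|R|}\mathbb 1\{R\subseteq S_\eta,\ \mathbf Y=\mathbf y\}$ is then unbiased with bounded variance.

**Lower bound.** Put $s=\eta^\kappa$. If $s\ge1/2$, Prop. 1 suffices. Assume $s<1/2$, so that $\kappa\ge1$.

For every $M$, some instance in $\mathcal C$ has $M$ distinct outcomes with pairwise disjoint sets $P_j\subseteq A_j$ of size $\kappa$. Suppose this fails for some $M$. In each instance, take a maximal such collection, and let $R$ be the union of its sets $A_j$. Then $|R|\le M\sup_{\mathcal C}k(\mathcal G)$, and maximality gives $|A_j\setminus R|<\kappa$ for every outcome. This contradicts the minimality of $\kappa$.

In such an instance, assign one signal to the common source. The signal is a list of $N\sim\mu_a$ independent uniform picks from the $M$ outcomes. Put $D_j=1$ exactly when $j$ is picked. The target is $\mu_a(0)$.

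Call one of these $M$ outcomes *exposed* if all treatments in its set $P_j$ equal one. The observation $O$ is a function of

$$O'=(\mathbf X,\ \text{the sublist of exposed picks}).$$

Let $\nu_a$ be the law of $O'$, and let $\hat s$ be the fraction of exposed outcomes. Given $\mathbf X$, the length $J$ of the sublist is $\mathrm{Bin}(N,\hat s)$. Its entries are independent and uniform on the exposed outcomes.

Define $\bar\nu_a$ in the same way, but with $J\sim q_a$ independent of $\mathbf X$. If no outcome is exposed, use dummy entries. Coupling the two binomials gives

$$\mathrm{TV}(\nu_a,\bar\nu_a)\le E N\cdot E|\hat s-s|\le\lambda/\sqrt M,\qquad \frac{d\bar\nu_1}{d\bar\nu_0}=\frac{q_1(J)}{q_0(J)}. \tag{A.3}$$

In particular, $\chi^2(\bar\nu_1\|\bar\nu_0)\le\zeta^2$. If $n\le1/(2\zeta^2)$ and $M$ is large enough, (A.2) and (A.3) give $\mathrm{TV}(\nu_0^n,\nu_1^n)<1/2$.

Choose $\lambda$ so that $e^{-\lambda}=9\varepsilon\lambda$. For small $\varepsilon$, we have $2\le\lambda\le\log(1/\varepsilon)$, and the targets differ by $3\varepsilon$. Lemma A.2 yields

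$$n^*(\mathcal C,\eta,\varepsilon)>\frac1{2\zeta^2}\ge c\,\big(\varepsilon\log(1/\varepsilon)\big)^{-2(1-s)/s}.\qquad ∎$$

### A.6 Proof of Theorem 4

We use a product-limit estimator and the martingale method familiar from survival analysis (Gill, 1980).

**Factorization.** Let $\Omega_j$ be the event that $Y_j=y_j$ when $\mathbf X$ is set to $\mathbf x$ and all other outcomes are set to their values in $\mathbf y$. It depends only on exogenous variables whose non-treatment children form a source that feeds $Y_j$. The families $(\Omega_j)_{j\in K}$ are therefore independent across blocks $K$.

Call a set $I$ of outcomes *closed* if it contains every outcome that is an ancestor of one of its members in $\mathcal G_{\overline{\mathbf X}}$. For closed $I$, induction along the topological order gives

$$\{\mathbf Y_I(\mathbf x)=\mathbf y_I\}=\bigcap_{l\in I}\Omega_l .$$

Put $\theta_j=P(\Omega_1\cap\dots\cap\Omega_j)$, so that $\theta_0=1$ and $\theta_\ell=\theta$. Let $K(j)$ be the block of $j$. When $\theta_{j-1}>0$, independence of the blocks gives

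$$h_j:=1-\theta_j/\theta_{j-1}=P\big(\Omega_j^c\mid\Omega_l\text{ for all }l\in K(j),\ l<j\big).$$

**Estimator.** Let $I_j$ consist of the $l<j$ such that $Y_l$ is an ancestor in $\mathcal G_{\overline{\mathbf X}}$ of a member of $K(j)$. Both $I_j$ and $I_j\cup\{j\}$ are closed, and their members $l$ satisfy $A_l\subseteq A_{K(j)}$.

A unit is *at risk* for $j$ if $A_{K(j)}\subseteq S_\eta$ and $\mathbf Y_{I_j}=\mathbf y_{I_j}$. Let $n_j$ count these units. Let $\hat h_j$ be the fraction of them with $Y_j\ne y_j$, or zero if $n_j=0$. Put $\hat\theta_j=\prod_{l\le j}(1-\hat h_l)$, and return $\hat\theta_\ell$.

**Analysis.** By Prop. 2, we may replace $S_\eta$ by an independent $T_\eta$ and $\mathbf Y$ by $\mathbf Y(\mathbf x)$. Reveal first the sets $T_\eta$ of all units, then their indicators of $\Omega_1$, then those of $\Omega_2$, and so on. The count $n_j$ is known before step $j$. A unit at risk satisfies every earlier $\Omega_l$ in $K(j)$. By independence of the blocks, $n_j\hat h_j$ is conditionally $\mathrm{Bin}(n_j,h_j)$.

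Put $a=n\eta^{w(\mathcal G)}$. The count $n_j$ is binomial with mean at least $a\theta_{j-1}$, so $E[1/(n_j+1)]\le1/(a\theta_{j-1})$. Hence

$$E\,\frac{\mathbb 1\{n_j>0\}}{n_j}\le\frac2{a\theta_{j-1}},\qquad P(n_j=0)\le\frac1{a\theta_{j-1}}. \tag{A.4}$$

Let $t\ge0$ be the last index with $\theta_t\ge\varepsilon$. For $j\le t$, the ratio $M_j=\hat\theta_j/\theta_j$ satisfies $M_0=1$ and

$$M_j-M_{j-1}=M_{j-1}\,\frac{h_j-\hat h_j}{1-h_j}.$$

Stop this process when it first exceeds $2$, or at $t$. The increments with $n_j>0$ form a martingale, and those with $n_j=0$ are nonnegative. Use (A.4) and the telescoping identity

$$\frac{h_j}{(1-h_j)\theta_{j-1}}=\frac1{\theta_j}-\frac1{\theta_{j-1}}.$$

The martingale part has second moment at most $8/(a\theta_t)$, and the other part has mean at most $2/(a\theta_t)$. The stopped value therefore differs from $1$ by more than $\varepsilon/\theta_t$ with probability at most

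$$\frac{32\theta_t}{a\varepsilon^2}+\frac4{a\varepsilon}\le\frac{36}{a\varepsilon^2}.$$

Since $\varepsilon/\theta_t\le1$, outside this event the process never exceeded $2$, and $|\hat\theta_t-\theta_t|\le\varepsilon$. This settles the case $t=\ell$.

If $t<\ell$, then $\theta\le\theta_{t+1}<\varepsilon$. By (A.4), $\theta_t^2E(\hat h_{t+1}-h_{t+1})^2\le2/a$. Outside a further event of probability at most $2/(a\varepsilon^2)$,

$$0\le\hat\theta_\ell\le\hat\theta_t(1-\hat h_{t+1})\le\varepsilon+\theta_{t+1}+\varepsilon<3\varepsilon.$$

In both cases the error is at most $3\varepsilon$, except with probability $38/(a\varepsilon^2)$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the upper bound.

**Necessity and order.** Suppose that a polynomial of degree $d$ bounds $n^*(\mathcal C,\eta,\varepsilon)$. Apply Prop. 1 to any block $K$, fix $\varepsilon=2^{-|K|}/3$, and let $\eta\to0$. This gives $|A_K|\le d$, so $w\le d$. When $w$ is finite, Prop. 1 applied to one block that attains it gives the matching lower bound. ∎

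### A.7 Proofs of Theorem 5 and Corollary 1

**Part 1.** Put $s=\eta^k$. Use the kernel of Lemma 1 with the stated $\tau$, and run Algorithm 1 with $S'=\{i:X_i=x_i,\ W_i\le\eta/\rho_i\}$ in place of $S_\eta$. On the event that all scores are accurate,

$$S_{\eta/(1+\delta)}\subseteq S'\subseteq S_\eta .$$

Let $J^-,J',J^+$ be the counts for these three sets, drawn by applying their quantile functions to one uniform variable. By part 3 of Thm. 2, $J^-\le J^+$ always, and $J^-\le J'\le J^+$ on that event. There, the bound $|g(j)|\le Br^j$ gives

$$|g(J')-g(J^+)|\le2B\,r^{J^-}\mathbb 1\{J^-<J^+\}\le2B\Lambda\,\big(r^{J^-}-r^{J^+}\big).$$

Let $N$ be the effective count of $\mathcal D$, and put $s^-=s(1+\delta)^{-k}$. By Prop. 2 and Thm. 2, $J^+$ has the law of $\mathrm{Bin}(N,s)$ and $J^-$ that of $\mathrm{Bin}(N,s^-)$. Infinite $N$ contributes nothing to $E(r^{J^-}-r^{J^+})$. For finite $N$, the inequality $Nz(1-z)^{N-1}\le1$ on $[0,1]$ gives

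$$(1-s^-/\Lambda)^N-(1-s/\Lambda)^N\le\int_{s^-}^s\frac{dt}t\le k\delta.$$

The event of inaccurate scores adds at most $2B\delta$ to the bias. The root mean squared error is therefore at most

$$2\tau+Bn^{-1/2}+2B\delta(1+k\Lambda).$$

Since $B\le e^{1/s}\Lambda\tau^{1-\gamma}$ and $n^{-1/2}+\delta=\tau^\gamma$, this is at most $C\tau\log^2(1/\tau)$.

**Part 2.** Take $M$ outcomes, each with its own $k$ treatments as parents. Add a covariate $U$ that is a parent of all these vertices. SAC holds with $\mathbf Z_1=\{U\}$ and all other $\mathbf Z_i$ empty. The estimator does not see $U$.

Put $\eta'=\eta\sqrt{1+\delta}$ and $s'=(\eta')^k$. Apply Lemma A.3 at $s'$, with $\lambda$ chosen so that $\zeta=\delta/5$. Since $s'=\eta^k+O(\delta)$ and $\delta\log(1/\delta)$ is bounded,

$$\mu_1(0)-\mu_0(0)\ge c\,\delta^{1/\gamma}/\log(1/\delta). \tag{A.5}$$

In model $a\in\{0,1\}$, let $U$ be the list of picks from Sec. A.5, with $N\sim\mu_a$. Let the treatments be independent $\mathrm{Bernoulli}(\eta')$ variables, and put $Y_j=(1-D_j)\prod_{i\in A_j}X_i$.

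Modify model 0 by multiplying the joint law of $(U,\mathbf X)$ by $q_1(J)/q_0(J)$ and normalizing. To keep the modified model compatible, include all edges $X_l\to X_i$ with $l<i$ in the graph; these affect neither SAC nor the carryover.

The modification changes every marginal or conditional probability by a factor of at most $(1+\zeta)/(1-\zeta)$ in either direction. For small $\delta$, this is at most $\sqrt{1+\delta}$. The modified propensities thus lie in $[\eta,\eta(1+\delta)]$, and the target moves by at most $\delta$. The constant scores $\rho_i=\eta(1+\delta)$ are $\delta$-accurate in both the modified model and model 1.

By (A.3), the law of $O'$ in each of these two models is within $o(1)$ of $\bar\nu_1$ in total variation as $M\to\infty$. The estimator's data are functions of $O'$. For fixed $n$, the two samples therefore become indistinguishable. Since $\gamma>1$, the shift $\delta$ is negligible compared with the gap (A.5). The two-point bound gives the claim. ∎

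**Proof of Corollary 1.** Choose $\delta=\varepsilon^\gamma/\mathrm{polylog}(2/\varepsilon)$ so that part 1, with $n=\lceil\delta^{-2}\rceil$, gives root mean squared error at most $\varepsilon/3$.

Call a value of the $i$th statistic *rare* if its probability is below $\delta/(mb)$. A unit meets a rare value at some step with probability at most $\delta$.

Take a separate sample of size $O(mb\log(2mb)/(\eta\delta^3))$. Each non-rare value, together with $X_i=x_i$, has probability at least $\eta\delta/(mb)$. Multiplicative Chernoff bounds and a union bound show that, with probability at least $7/8$, the empirical propensities at all non-rare values are within a factor $\sqrt{1+\delta}$ of the truth. Multiply the empirical propensities by $\sqrt{1+\delta}$, and replace any that are zero or undefined by one. The resulting scores are $\delta$-accurate.

Given these scores, Markov's inequality for the squared error bounds the failure probability of the estimator by $1/9$. The total failure probability is less than $1/4$. ∎
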